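# Lipschitz Stability of Maximum Entropy Route Flows for the Traffic Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu and Nie proved that the maximum entropy user equilibrium (MEUE) route flow is continuous in the inputs of a traffic assignment problem with continuous, strictly monotone link costs. This paper determines how fast it can change. The network has $\alpha$ links and $k$ origins, each origin may use all paths in its own set of permitted links, and directed cycles have positive cost. For arbitrary cost functions, the entropy-maximizing route flow is Lipschitz in the demand and the equilibrium link flow, with $\ell_1$ constant $2$ for $k=1$ and $k^{O(\alpha)}$ for $k\ge2$. For separable, continuous, nondecreasing costs, strict monotonicity is unnecessary: the MEUE route flow is Lipschitz in the demand, with a constant independent of the costs. When these costs are strictly increasing, the worst-case constant is $\Theta(\alpha)$ for one origin and $k^{\Theta(\alpha)}$ for $2\le k\le\alpha$. The last lower bound holds for every rule that selects equilibrium route flows. It uses link prohibitions; without them, two origins already force $2^{\Omega(\alpha)}$.

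Keywords: traffic assignment; Lipschitz stability; maximum entropy; user equilibrium

## 1 Introduction

The user equilibrium (UE) model of Beckmann, McGuire & Winsten (1956) rarely determines route flows uniquely. The usual remedy is to select the UE route flow of maximum entropy (Rossi, McNeil & Hendrickson 1989). Lu & Nie (2010, Theorem 5 and Corollary 6) showed that, for continuous and strictly monotone link costs, this selection is continuous in the demand and the cost parameters. Their theorem gives no rate. It also applies equally to every continuous, strictly concave objective, so it does not distinguish entropy from the alternatives. Later studies of the MEUE problem have addressed proportionality (Borchers et al. 2015) and behavioral foundations (Li et al. 2024).

Several rates are known in related settings. Link flows admit quantitative estimates under strong monotonicity (Dafermos & Nagurney 1984, Yen 1995). For separable costs and one origin-destination (OD) pair, Englert, Franke & Olbrich (2010) showed that no link flow changes by more than the demand does, and that this fails for several pairs. Straszak & Vishnoi (2019) proved a square-root estimate, up to logarithmic factors, for maximum entropy distributions as functions of their marginals.

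The closest work is that of Granot & Veinott (1985) and Gautier, Granot & Zheng (1998), who bound changes in solutions of separable convex programs by decomposing them into elementary vectors. Applied to route flows, their method makes every separable, strictly concave selection Lipschitz in the demand and link flow, with constant $\alpha^{O(\alpha)}$ for $\alpha$ links. We therefore regard bare Lipschitz continuity as implicit in their work. Proposition 11 shows that no argument valid for all separable objectives can improve that order, even for one OD pair.

This paper finds the correct order for entropy. We assume that each of the $k$ origins may use all paths in its own set of permitted links, and that directed cycles have positive cost. The results are as follows.

1. For arbitrary costs, the constant with respect to demand and UE link flow is at most $2$ for $k=1$ and $k^{O(\alpha)}$ for $k\ge2$ (Theorem 7).
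2. For separable, continuous, nondecreasing costs, the MEUE route flow is Lipschitz in the demand and in horizontal displacements of the cost curves, with constant $k^{O(\alpha)}$ for $k\ge2$. For one origin and strictly increasing costs, $2\alpha+1$ suffices (Theorem 8). For these route sets, MEUE thus provides the continuous selection asked about by Cominetti, Dose & Scarsini (2023, Remark 2).
3. For $2\le k\le\alpha$, no selection rule has worst-case demand sensitivity below $k^{\Omega(\alpha)}$. For $k\ge3$, this holds even for perturbations that change no link flow (Theorem 10).

The upper bounds improve on $\alpha^{O(\alpha)}$ when $k$ is below a small power of $\alpha$. For larger $k$, the lower bound shows that the order of the exponent cannot be improved. The main new tool is Lemma 4, which rounds the maximum entropy routing to random trees while controlling a covariance determinant.

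Section 2 gives an example, Section 3 contains the proofs, and Section 4 discusses what remains open.

## 2 An illustrative example

### 2.1 Justification

To separate sensitivity of the equilibrium from poor selection, we use a network whose UE route flow is unique. It has two origins and no link prohibitions. The idea of encoding linear equations in flows of few commodities goes back to Itai (1978); see also De Loera & Onn (2006).

### 2.2 Results

Fix $n\ge1$. The origins are $o_0$ and $o_1$, and $o_j$ stands for $o_{j\bmod2}$. The network is acyclic and has the following $9n+5$ links:

- $(r_j,r'_j)$, $(r'_j,s_j)$, $(s_j,s'_j)$ and $(s'_j,t_{j-1})$, for $1\le j\le n+1$;
- $(o_j,r_j)$, $(o_j,s_j)$, $(r'_j,r_{j+1})$, $(s'_j,r_{j+1})$ and a bypass $(o_j,t_j)$, for $1\le j\le n$;
- $(o_0,r_1)$.

For $j\le n$, the links $(r_j,r'_j)$ and $(s_j,s'_j)$ are congestible, with cost equal to one third of their flow. Bypasses cost $7$ and all other links cost $1$. OD pair $j$ is $(o_j,t_j)$. Its demand is $2+\delta$ for $j=0$ and $4$ for $1\le j\le n$.

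Pair $0$ has one route, which crosses both congestible links of stage $1$. Suppose all congestible links carry $3$ units. Then pair $j\ge1$ has exactly three shortest routes. One is the bypass. The others begin with $o_jr_jr'_j$ or $o_js_js'_j$ and continue through $r_{j+1}r'_{j+1}s_{j+1}s'_{j+1}t_j$.

Let $z_j$ be the flow of pair $j$ that avoids the bypass. Both congestible links of stage $j$ carry $3$ units exactly when each of the last two routes carries $3-z_{j-1}$. Hence

$$z_j=6-2z_{j-1},\qquad z_j=2+(-2)^j\delta .$$

For $|\delta|\le2^{1-n}$ these flows are feasible and form a UE. There is no other, because equilibrium link costs are unique (Section 3.2) and they fix the flows on congestible links. With $n=40$, the network has 365 links, and a demand change below $2\times10^{-12}$ reroutes half the travelers of the last pair.

## 3 Stability analysis

Lemmas 1 and 2 treat link flows. Lemmas 3–5 bound the variation of the entropy maximizer while the shortest routes stay fixed, and Lemma 6 lets them change. Theorems 7 and 8 are the main estimates, and Theorem 10 gives the lower bounds.

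Throughout, $\|\cdot\|$ is the $\ell_1$ norm and $e_a$ is a unit coordinate vector. Primes mark a second instance and dots denote derivatives.

### 3.1 Notation and origin-based formulation

The network has link set $\mathcal A$, with $\alpha=|\mathcal A|$ and parallel links allowed. Each of the $k$ origins $o$ has a set $\mathcal A_o\subset\mathcal A$ of permitted links, all reachable from $o$ within $\mathcal A_o$.

**Standing assumption.** The routes of an OD pair $(o,v)$ are all the simple paths from $o$ to $v$ in $\mathcal A_o$. Each OD pair joins distinct nodes and has a route.

In particular $k\le\alpha$. The usual model without prohibitions has $\mathcal A_o$ equal to all links reachable from $o$.

Let $\Lambda$ and $\Delta$ be the OD-route and link-route incidence matrices. For a demand $d$ and link flow $x$, put

$$H(d,x)=\{q\ge0\mid\Lambda q=d,\ \Delta q=x\}.$$

A flow $q\in H(d,x)$ is a UE route flow for the link cost function $f$ if it uses only routes that are shortest under $f(x)$. In that case $x$ is a UE link flow. The MEUE route flow maximizes $-\sum_pq_p\ln q_p$ over all UE route flows. This objective differs from that of Lu & Nie (2010) by a function of $d$ alone. Let $\Phi(d,x)$ be its maximizer over $H(d,x)$.

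An origin-based link flow is a family $y=(y^o)$ with $y^o\in\mathbb R^{\mathcal A_o}$. Let $Z$ be the linear space of triples $(y,x,d)$, without sign restrictions, such that $x=\sum_oy^o$ and the net inflow of $y^o$ at each $v\ne o$ is $d_{(o,v)}$. Here $d_{(o,v)}=0$ if $(o,v)$ is not an OD pair. Every route flow induces a nonnegative element of $Z$.

Call a cost vector $c$ *admissible* if every directed cycle has positive cost. Let $\lambda_{(o,v)}$ be the least cost from $o$ to $v$ in $\mathcal A_o$. For $a=(i,j)\in\mathcal A_o$, put $\bar c^o_a=c_a+\lambda_{(o,i)}-\lambda_{(o,j)}\ge0$. The links with $\bar c^o_a=0$ form an acyclic set $\mathcal B_o(c)$, the *bush* of $o$. A route is shortest exactly when it lies in the bush of its origin. On $Z$,

$$\langle c,x\rangle-\langle\lambda,d\rangle=\sum_{o,a}\bar c^o_a\,y^o_a. \tag{1}$$

For a route flow, this *excess cost* vanishes exactly when only shortest routes are used. Thus, if $x$ is a UE link flow, all of $H(d,x)$ consists of UE route flows. If $x$ is the only UE link flow, $\Phi(d,x)$ is the MEUE route flow.

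### 3.2 Lipschitz continuity of the UE link flow

This subsection adapts the method of Granot & Veinott (1985) and Gautier et al. (1998) to $Z$. A nonzero vector of a subspace is *elementary* if its support is minimal. A vector $g$ *conforms* to $z$ if each $g_i$ lies between $0$ and $z_i$. Every vector of a subspace is a sum of elementary vectors conforming to it (Rockafellar 1969). We call such a sum a conformal decomposition.

**Lemma 1.** *Let $\kappa=k^\alpha$.*

*(a) If $N_1,\dots,N_k$ are totally unimodular with the same number $r\le\alpha$ of rows, every minor of $[N_1\cdots N_k]$ is an integer of absolute value at most $\kappa$.*

*(b) Fix a conformal decomposition of $z\in Z$, a coordinate $i$ and a set $T$ of coordinates. If every term that is nonzero at $i$ is nonzero somewhere in $T$, then $|z_i|\le\kappa\|z_T\|$.*

*Proof.* For (a), use the Laplace expansion along the $k$ groups of columns. Each term corresponds to an assignment of rows to groups and equals $0$ or $\pm1$.

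For (b), consider the matrix of the equations defining $Z$. The columns of $x$ and $d$ are signed unit vectors and can be expanded out of any minor. The columns of $y^o$ form a totally unimodular matrix, consisting of unit rows and rows of a node-link incidence matrix. In a nonzero Laplace term, the conservation rows of $o$ must be assigned to this group. Only the $\alpha$ rows of $x=\sum_oy^o$ can be assigned freely, so all minors have absolute value at most $\kappa$.

By Cramer's rule, an elementary vector $g$ is proportional to a vector of minors. Hence $|g_i|\le\kappa\|g_T\|$ whenever $g_T\ne0$. Sum over the terms, which do not cancel. □

From now on, a *separable* cost function is one for which each $f_a$ is a continuous nondecreasing function of $x_a$ alone and $f(0)$ is admissible. By (1) and convexity, the flows $y$ induced by UE route flows are then exactly the minimizers of

$$\sum_a\int_0^{x_a}f_a(s)\,ds\quad\text{subject to}\quad y\ge0,\ (y,x,d)\in Z. \tag{2}$$

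They form a nonempty compact set. Two UE link flows $x,\tilde x$ satisfy $\langle f(x)-f(\tilde x),x-\tilde x\rangle\le0$. Every summand is nonnegative, so $f(x)=f(\tilde x)$.

To compare separable instances $(f,d)$ and $(f',d')$, fix $D\ge\max(\|d\|,\|d'\|)$. For $\rho\in\mathbb R^\alpha_+$, call $f$ and $f'$ *$\rho$-close* if, for every link $a$,

$$f_a(s)\le f'_a(s')\ \text{ and }\ f'_a(s)\le f_a(s')\quad\text{whenever } s\ge0,\ s+\rho_a\le s'\le D. \tag{3}$$

Thus $\rho_a$ bounds the horizontal distance between the two cost curves. If $f=f'$, one may take $\rho=0$.

**Lemma 2.** *Let $f,f'$ be separable and $\rho$-close, and put $\varepsilon=\|d-d'\|+\|\rho\|$. For every UE link flow $x$ of $(f,d)$ there is a UE link flow $x'$ of $(f',d')$ with $|x_a-x'_a|\le\kappa\varepsilon$ for all $a$.*

*Proof.* Let $y$ solve (2) with total flow $x$. Among solutions for $(f',d')$, choose $y'$ minimizing $\|y'-y\|$, and let $x'$ be its total flow. Put $S=\{a\mid|x_a-x'_a|\le\rho_a\}$.

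Suppose a term $(\hat y,\hat x,\hat d)$ of a conformal decomposition of $(y'-y,x'-x,d'-d)$ has $\hat d=0$ and $\hat x_S=0$. For $0\le\sigma\le1$, the flows $y+\sigma\hat y$ and $y'-\sigma\hat y$ are feasible for $d$ and $d'$ respectively. For all small $\sigma$, (3) and the optimality of $y$ give

$$\langle f'(x'-\sigma\hat x),\hat x\rangle\ge\langle f(x),\hat x\rangle\ge0 .$$

So $y'-\sigma\hat y$ is optimal for small $\sigma>0$ and is closer to $y$, a contradiction. Apply Lemma 1(b), with $T$ consisting of the coordinates of $d$ and $x_S$. □

### 3.3 Lipschitz continuity on fixed bushes

We begin with a determinant inequality.

**Lemma 3.** *Let $M$ be a matrix, $s$ a vector, and $z$ a random vector with finitely many values and mean zero. Then*

$$\mathbb E\det\big((M+zs^\top)(M+zs^\top)^\top\big)\le\det\big(MM^\top+(s^\top s)\,\mathbb Ezz^\top\big).$$

*Proof.* After an orthogonal change of columns, $s=(\sigma,0,\dots,0)^\top$. Write $M=[m\ M_1]$, $P=M_1M_1^\top$, $v=m+\sigma z$ and $V=\mathbb Evv^\top=mm^\top+\sigma^2\mathbb Ezz^\top$. If $P$ is positive definite,

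$$\mathbb E\det(P+vv^\top)=\det P\,\big(1+\operatorname{tr}(P^{-1}V)\big)\le\det(P+V),$$

because $P^{-1}V$ has nonnegative eigenvalues. The singular case follows by approximation. □

Fix an admissible $c$, and let $\mathcal R$ be the set of shortest routes. In this subsection, remove from each bush the links that lie on no shortest route from its origin.

A *system of proportions* $\psi$ gives, for every origin $o$ and every other node of its bush, a probability distribution on the bush links entering that node. These are the approach proportions of Bar-Gera (2002). In topological order, define vectors in $\mathbb R^\alpha$ by

$$m^o_o=0,\qquad m^o_j=\sum_{a=(i,j)}\psi^o_a\,(m^o_i+e_a),\qquad n^o_a=m^o_i+e_a-m^o_j\quad(a=(i,j)). \tag{4}$$

Let $N(\psi)$ be the matrix with columns $n^o_a$. It has at most $k\alpha$ columns. At each node $j\neq o$,

$$\sum_{a\text{ enters }j}\psi^o_a\,n^o_a=0. \tag{5}$$

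Let $(y,x,d)$ be induced by a strictly positive flow on $\mathcal R$. Write $y^o(j)$ for the inflow of $y^o$ at $j$. Put $\phi^o_a=y^o_a/y^o(j)$ for $a$ entering $j$, and $W=\operatorname{diag}(y^o_a)$. Let $\tau$ be the random 0–1 system in which each pair $(o,j)$ independently chooses one entering link with probabilities $\phi^o_a$.

**Lemma 4.** *Let $N$ and $\tilde N$ be the submatrices of $N(\phi)$ and $N(\tau)$ on any fixed nonempty set of rows.*

*(a) Every minor of $\tilde N$ is an integer of absolute value at most $\kappa$, and its expectation is the corresponding minor of $N$.*

*(b) $\mathbb E\det(\tilde NW\tilde N^\top)\le(2ek)^\alpha\det(NWN^\top)$.*

*Proof.* Under $\tau$, the chosen links of origin $o$ form a spanning tree of its bush. The column $n^o_a$ is zero for a tree link and is the signed fundamental cycle of $a$ otherwise. Fundamental cycle matrices are totally unimodular (Schrijver 1986, Section 19.3), so Lemma 1(a) gives the first assertion.

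Now replace $\phi$ by $\tau$ one pair $(o,v)$ at a time, treating the nodes of each bush in topological order. Let $N_l$ be the matrix after $l$ steps. All columns below are restricted to the chosen rows.

Suppose step $l$ treats $(o,v)$, and suppress the superscript $o$. If link $a$ is chosen, $m_v$ increases by the column $z=n_a$ of $N_{l-1}$. Conditionally on the earlier steps, (5) gives

$$\mathbb Ez=0,\qquad y(v)\,\mathbb Ezz^\top=\sum_{a\text{ enters }v}y_an_an_a^\top. \tag{6}$$

Nodes after $v$ still have proportions $\phi$. Therefore $m_j$ increases by $g_jz$, where $g_j=0$ for nodes before $v$, $g_v=1$, and $g_j=\sum_{a=(i,j)}\phi_ag_i$ for nodes after $v$. It follows that

$$N_l=N_{l-1}+zs^\top,$$

where $s_a=g_i-g_j$ for links $a=(i,j)$ of this bush, and $s$ is zero on the columns of other origins. The vector $s$ is deterministic. Each minor of $N_l$ is affine in $z$, so (6) completes the proof of (a).

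For (b), telescoping along the routes from $o$ gives

$$\sum_{a=(i,j)}y_a(g_j^2-g_i^2)=\sum_jd_{(o,j)}\,g_j^2\ge0 .$$

On the left, links entering nodes before $v$ contribute zero, and links entering $v$ contribute $y(v)$. The links entering a later node $j$ contribute $-\sum y_as_a^2$, because $g_j$ is the $\phi$-average of the values $g_i$ at their tails. Hence

$$\sum_{a\text{ enters a node after }v}y_as_a^2\le y(v). \tag{7}$$

Let $W_l$ be obtained from $W$ by multiplying by $2k$ the weights of all columns whose pair (origin, head node) is untreated after $l$ steps. Since $s_a=-1$ on links entering $v$ and $s_a=0$ on links entering earlier nodes, (7) gives $s^\top W_ls\le(2k+1)y(v)$. Apply Lemma 3 to $N_{l-1}W_l^{1/2}$ and $W_l^{1/2}s$. By (6), conditionally on the earlier steps,

$$\mathbb E\det(N_lW_lN_l^\top)\le\det\Big(N_{l-1}W_lN_{l-1}^\top+(2k+1)\sum_{a\text{ enters }v}y_an_an_a^\top\Big).$$

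The matrix on the right is $N_{l-1}W_{l-1}N_{l-1}^\top$ with the weight of each link entering $v$ raised from $2ky_a$ to $(2k+2)y_a$. By the Cauchy–Binet formula, each such increase multiplies the determinant by at most $1+1/k$.

Over all steps, each of the at most $k\alpha$ columns incurs this factor once, for a total of at most $e^\alpha$. The initial weight matrix is $2kW$ and the final one is $W$. Since $N$ has at most $\alpha$ rows, (b) follows. □

For $b=(d,\ell,u)$ with $\ell,u\in\mathbb R^\alpha$, define

$$Q(c,b)=\{q\ge0\mid q\text{ uses only }c\text{-shortest routes},\ \Lambda q=d,\ \ell\le\Delta q\le u\}.$$

When this set is nonempty, let $q(c,b)$ be its entropy maximizer.

**Lemma 5.** *Let $\Gamma=2\alpha^2(6k^2)^\alpha$. If $Q(c,b)$ and $Q(c,b')$ are nonempty, then $\|q(c,b)-q(c,b')\|\le\Gamma\|b-b'\|$.*

*Proof.* A multifunction with polyhedral convex graph is Lipschitz on its domain (Rockafellar & Wets 1998, Example 9.35). The feasible sets below are of this kind and are locally bounded. Their unique entropy maximizers are therefore continuous in the right-hand sides, by the argument of Lu & Nie (2010, Theorem 5).

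*Step 1: equality constraints.* Fix $J\subset\mathcal A$ and maximize entropy over flows on $\mathcal R$ with $\Lambda q=d$ and $(\Delta q)_J=x_J$. Write these constraints as $Aq=(d,x_J)$. We show that the maximizer is $\Gamma$-Lipschitz in $(d,x_J)$. By continuity, it is enough to bound its derivative on the relative interior of the convex cone of feasible right-hand sides.

There a strictly positive feasible flow exists. So the maximizer is positive, and for a route $p$ of pair $w$ it has the form

$$q_p=\exp\Big(\mu_w+\sum_{a\in p}\gamma_a\Big),\qquad\gamma_a=0\ \text{ for }a\notin J.$$

Choose $(\mu,\gamma_J)$ in the range of $A$, on which $A\operatorname{diag}(q)A^\top$ is positive definite. The inverse function theorem shows that these multipliers are smooth in $(d,x_J)$.

We next use the Markov structure of such flows (Akamatsu 1997, Bar-Gera & Boyce 1999). Let $\sigma^o_j$ be the sum of $\exp(\sum_{a\in p}\gamma_a)$ over bush paths $p$ from $o$ to $j$. The numbers $\sigma^o_i\exp(\gamma_a)/\sigma^o_j$, for $a=(i,j)$, form a system of proportions. Every bush path to a destination is a route, so their product along $p$ is $q_p/d_w$.

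Thus the routes of $w=(o,v)$ are generated by walking backward from $v$ with these proportions, which must equal $\phi$. Use (4) with $\psi=\phi$ and write $m_w=m^o_v$. The column $\Delta_p$ satisfies

$$\Delta_p-m_w=\sum_{a\in p}n^o_a .$$

By (5), the summands are martingale differences along the backward walk. Consequently $m_w$ is the mean of $\Delta_p$, so $\|m_w\|\le\alpha$, and

$$\sum_w\sum_{p\text{ of }w}q_p(\Delta_p-m_w)(\Delta_p-m_w)^\top=N(\phi)WN(\phi)^\top. \tag{8}$$

Differentiate $q_p$ and eliminate $\dot\mu_w$ using $\Lambda\dot q=\dot d$. This gives

$$\dot q_p=q_p\Big(\frac{\dot d_w}{d_w}+\sum_{a\in p}\langle\dot\gamma,n^o_a\rangle\Big).$$

With $\eta=WN(\phi)^\top\dot\gamma$, this identity and (8) imply

$$\|\dot q\|\le\|\dot d\|+\|\eta\|,\qquad\Delta\dot q=\sum_w\dot d_wm_w+N(\phi)\eta. \tag{9}$$

Let $N$ consist of a maximal independent set of the rows of $N(\phi)$ indexed by $J$. If that set is empty, $\eta=0$. Otherwise $\eta$ lies in the range of $WN^\top$, and by (9) the vector $h=N\eta$ satisfies $\|h\|\le\|\dot x_J\|+\alpha\|\dot d\|$. The determinantal formula for weighted least squares (Ben-Tal & Teboulle 1990), in transposed form, states that

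$$\eta=WN^\top(NWN^\top)^{-1}h=\frac{\sum_BW_B\det(N_B)\operatorname{adj}(N_B)h}{\det(NWN^\top)}. \tag{10}$$

Here $B$ ranges over the column sets for which $N_B$ is square, $W_B$ is the product of their weights, and each summand is padded with zeros outside $B$.

Lemma 4(a) gives $\|\operatorname{adj}(N_B)h\|\le\alpha\kappa\|h\|$. Since $\det\tilde N_B$ is an integer, it also gives

$$|\det N_B|\le\mathbb E|\det\tilde N_B|\le\mathbb E(\det\tilde N_B)^2 .$$

Substitute these in (10), and apply the Cauchy–Binet formula and Lemma 4(b):

$$\|\eta\|\le\alpha\kappa\|h\|\,\frac{\mathbb E\det(\tilde NW\tilde N^\top)}{\det(NWN^\top)}\le\alpha(2ek^2)^\alpha\|h\|.$$

By (9), $\|\dot q\|\le\Gamma(\|\dot d\|+\|\dot x_J\|)$.

*Step 2: inequality constraints.* We use an active-set argument as in Hager (1979). Put $q(s)=q(c,b+s(b'-b))$ for $s\in[0,1]$, and $L=\Gamma\|b-b'\|$. By concavity, $q(s)$ remains optimal when its inactive link bounds are dropped and its active ones are imposed as equations. By Step 1 and continuity, $[0,1]$ is covered by finitely many closed sets on each of which $q(\cdot)$ is $L$-Lipschitz.

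Let $s^*$ be the largest $s$ with $\|q(s)-q(0)\|\le Ls$. If $s^*<1$, one of these sets contains both $s^*$ and a larger point, contradicting maximality. Hence $s^*=1$. □

### 3.4 Lipschitz continuity of the maximum entropy UE route flow

The union of the bushes of two equilibria may contain cycles. The next lemma avoids that union by passing through a flow on routes that are shortest in both.

**Lemma 6.** *Let $c,c'$ be admissible and $J=\{a\mid c_a\ne c'_a\}$. Let $b=(d,\ell,u)$ and $b'=(d',\ell',u')$ satisfy $\ell_J=u_J$ and $\ell'_J=u'_J$. If $Q(c,b)$ and $Q(c',b')$ are nonempty, then*

$$\|q(c,b)-q(c',b')\|\le14\alpha^5(6k^3)^\alpha\|b-b'\|.$$

*Proof.* Let $q=q(c,b)$ and $q'=q(c',b')$ induce $(y,x,d)$ and $(y',x',d')$. Decompose $(y'-y,x'-x,d'-d)$ conformally, and consider a term $(\hat y,\hat x,\hat d)$ with $\hat d=0$ and $\hat x_J=0$. Conformity gives $\hat y\ge0$ off the bushes of $c$ and $\hat y\le0$ off the bushes of $c'$. By (1),

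$$0\le\langle c,\hat x\rangle=\langle c',\hat x\rangle=\sum_{o,a}\bar c^{\prime\,o}_a\,\hat y^o_a .$$

Every summand on the right is nonpositive, so $\hat y$ vanishes off the bushes of $c'$. Lemma 1(b) therefore yields

$$y^o_a\le\kappa(\|d-d'\|+\|x_J-x'_J\|)\le\kappa\|b-b'\|\qquad\text{for }a\notin\mathcal B_o(c').$$

Let $q^\circ$ be the part of $q$ on routes that are not $c'$-shortest. Then $\|q^\circ\|\le k\alpha\kappa\|b-b'\|$. Put $b''=b-(\Lambda q^\circ,\Delta q^\circ,\Delta q^\circ)$, so that $\|b-b''\|\le3\alpha^3\kappa\|b-b'\|$.

The constraints specified by $b''$ fix the demand and the flows on $J$. On all route flows satisfying them, the excess costs for $c$ and $c'$ thus differ by a constant. Both excess costs vanish at $q-q^\circ$, so the constant is zero. Hence $Q(c,b'')=Q(c',b'')\ne\emptyset$. Two applications of Lemma 5 give

$$\|q-q'\|\le\Gamma(\|b-b''\|+\|b''-b'\|)\le7\alpha^3\kappa\,\Gamma\,\|b-b'\|.\qquad□$$

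The first main theorem needs no continuity, monotonicity or separability of the costs.

**Theorem 7.** *Let $x$ and $x'$ be UE link flows of $(f,d)$ and $(f',d')$, with $f(x)$ and $f'(x')$ admissible. Then*

$$\|\Phi(d,x)-\Phi(d',x')\|\le28\alpha^5(6k^3)^\alpha\big(\|d-d'\|+\|x-x'\|\big). \tag{11}$$

*If $k=1$, then*

$$\|\Phi(d,x)-\Phi(d',x')\|\le\|d-d'\|+2\|x-x'\|. \tag{12}$$

*Proof.* By (1), $H(d,x)=Q(f(x),(d,x,x))$, and likewise for the second instance. Lemma 6 gives (11).

Let $k=1$. Write $x(j)$ for the inflow at $j$, and put $\phi_a=x_a/x(j)$ for $a$ entering $j$, with $0/0=0$. The support of $x$ is acyclic, and backward induction shows that $q_p=d_w\prod_{a\in p}\phi_a$ defines an element of $H(d,x)$. It is positive on every route used by any element of $H(d,x)$. On those routes, $\ln q_p$ is an OD term plus a sum of link terms. These are the optimality conditions, so $q=\Phi(d,x)$. Define $\phi'$ and $q'$ in the same way.

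Place mass $\min(d_w,d'_w)$ at the destination of each pair $w$ and move it backward. At each node other than the origin, send the fraction $\min(\phi_a,\phi'_a)$ along each entering link $a$ and discard the remainder. The mass that reaches the origin forms a route flow $\underline q\le\min(q,q')$.

At most $\min(x(j),x'(j))$ units visit $j$. If $0<x(j)\le x'(j)$, the amount discarded there is at most

$$x(j)\sum_{a\text{ enters }j}(\phi'_a-\phi_a)_+\le\sum_{a\text{ enters }j}|x'_a-x_a|.$$

The opposite case is symmetric, and nothing is discarded if either inflow is zero. Hence $\|\underline q\|\ge\sum_w\min(d_w,d'_w)-\|x-x'\|$. Since $\|q-q'\|\le\|d\|+\|d'\|-2\|\underline q\|$, we obtain (12). □

For strictly monotone costs with admissible values, Theorem 7 transfers any modulus of continuity of $(d,x)$ to the MEUE route flow. For separable costs, we can bound the change by the inputs alone, even if the UE link flow is not unique.

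**Theorem 8.** *Let $f,f'$ be separable in the sense of Section 3.2 and $\rho$-close. Then $(f,d)$ and $(f',d')$ have unique MEUE route flows $q$ and $q'$, and*

$$\|q-q'\|\le84\alpha^6(6k^4)^\alpha\big(\|d-d'\|+\|\rho\|\big). \tag{13}$$

*If $k=1$ and all link costs are strictly increasing, the constant can be replaced by $2\alpha+1$.*

*Proof.* Put $\varepsilon=\|d-d'\|+\|\rho\|$. Let $c$ be the equilibrium cost vector of $(f,d)$, and let $[\ell_a,u_a]=\{s\in[0,D]\mid f_a(s)=c_a\}$. The set of UE route flows is the polytope $Q(c,(d,\ell,u))$, so $q$ exists and is unique. Put $x=\Delta q$, and define the primed objects likewise.

Suppose $c_a=c'_a$. If $u'_a>u_a+\rho_a$, then $f_a(u'_a-\rho_a)>c_a=f'_a(u'_a)$, contrary to (3). If $\ell'_a<\ell_a-\rho_a$, then $f_a(\ell'_a+\rho_a)<c_a=f'_a(\ell'_a)$, again contrary to (3). By symmetry, $|u_a-u'_a|\le\rho_a$ and $|\ell_a-\ell'_a|\le\rho_a$.

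Suppose $c_a<c'_a$. By (3), any UE link flows $z$ and $z'$ of the two instances satisfy $z_a<z'_a+\rho_a$. In particular $x_a<x'_a+\rho_a$. By Lemma 2, choose $z$ and $z'$ with $|z_a-x'_a|\le\kappa\varepsilon$ and $|z'_a-x_a|\le\kappa\varepsilon$. Then $x'_a<x_a+\rho_a+2\kappa\varepsilon$. By symmetry,

$$|x_a-x'_a|\le\rho_a+2\kappa\varepsilon\qquad\text{whenever }c_a\ne c'_a .$$

On these links, replace the two intervals by $\{x_a\}$ and $\{x'_a\}$. This changes neither maximizer. The resulting $b,b'$ satisfy the hypotheses of Lemma 6, and

$$\|b-b'\|\le\|d-d'\|+2\|\rho\|+4\alpha\kappa\varepsilon\le6\alpha\kappa\varepsilon .$$

This proves (13).

For strictly increasing costs, the UE link flows are unique. If also $k=1$, Lemma 2 gives $\|x-x'\|\le\alpha\varepsilon$, and (12) gives the last assertion. □

**Corollary 9.** *Consider BPR costs with tolls,*

$$f_a(s)=t_a\big[1+0.15(s/C_a)^4\big]+\theta_a,$$

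*where $t\ge0$ is fixed and admissible, $C>0$ and $\theta\ge0$. Change $(d,C,\theta)$ to $(d',C',\theta')$, keeping tolls fixed on links with $t_a=0$. Then (13) holds with*

$$\rho_a=\frac{D\,|C_a-C'_a|}{\bar C_a}+\bar C_a\Big(\frac{|\theta_a-\theta'_a|}{0.15\,t_a}\Big)^{1/4},\qquad\bar C_a=\max(C_a,C'_a),$$

*for $t_a>0$, and $\rho_a=0$ for $t_a=0$.*

*Proof.* Let $t_a>0$, $s\ge0$ and $s+\rho_a\le s'\le D$. Both $s'/C'_a-s/C_a$ and $s'/C_a-s/C'_a$ are at least

$$\frac{\rho_a-D|C_a-C'_a|/\bar C_a}{\min(C_a,C'_a)}\ge\Big(\frac{|\theta_a-\theta'_a|}{0.15\,t_a}\Big)^{1/4}.$$

Now (3) follows from $v^4-w^4\ge(v-w)^4$ for $v\ge w\ge0$. □

### 3.5 Sharpness of the constants

The lower bounds use a badly conditioned 0–1 linear system. Dense systems with this order of growth are known (Alon & Vu 1997). We construct a banded one, because the bandwidth controls the number of origins.

**Theorem 10.** *There are absolute constants $\beta>0$ and $\alpha_0$ for which the following statements hold.*

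*(a) Let $\alpha\ge\alpha_0$ and $2\le k\le\alpha$. There are an acyclic network with at most $\alpha$ links and at most $k$ origins, strictly increasing affine separable costs, and demands $d\ne d'$ such that*

$$\|q-q'\|\ge k^{\beta\alpha}\|d-d'\|$$

*for all UE route flows $q$ under $d$ and $q'$ under $d'$. For $k=2$, no link prohibitions are needed.*

*(b) For $k\ge3$, one can also arrange in (a) that all costs have slope one and that $d$ and $d'$ have the same UE link flow.*

*(c) For $k=1$, the coefficient $2$ in (12) cannot be replaced by a smaller absolute constant. For even $\alpha$, the constant $2\alpha+1$ in Theorem 8 cannot be replaced by a number below $\alpha-1$.*

*Proof.* (a) Let $K\ge2$ be a power of two. Let $G$ be the Sylvester–Hadamard matrix of order $K$, which has entries $\pm1$ and satisfies $G^2=KI$. For $m=jK+i$, with $0\le j<n$ and $0\le i<K$, impose

$$\begin{aligned}X_m+\bar X_m&=0,&\bar Y_m+\sum_{h=0}^{K-1}G_{ih}X_{jK+h}&=0,\\Y_m+\bar Y_m&=0,&\bar X_{m+1}+\sum_{h=0}^{K-1}G_{ih}Y_{jK+h}&=0.\end{aligned} \tag{14}$$

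In the sums, write $\bar X$ for $-X$ and $\bar Y$ for $-Y$. Each of the $4nK$ equations then sets a sum of distinct unknowns to zero. The system implies $\bar X_{m+1}=K\bar X_m$. For each $\delta$ it has exactly one solution with $\bar X_0=\delta$, and this solution has $\bar X_{nK}=K^{nK}\delta$.

Order the equations by their block $j$. Build a road with nodes $0,\dots,4nK$ in which each equation is represented by two parallel links between consecutive nodes, called upper and lower.

Give each of the $4nK+1$ unknowns an OD pair with its own destination. Its *main route* enters the road by a private link just before the first equation containing it, and leaves by a private link just after the last. In between, it takes the upper link exactly at the equations containing it. Every pair except that of $\bar X_0$ also has a direct bypass. There are $20nK+2$ links.

An unknown with subscript $m$ occurs only in blocks $j-1$ and $j$, where $j=\lfloor m/K\rfloor$. Let unknowns share an origin if they are of the same one of the four kinds and their subscripts agree modulo $3K$. Their stretches of road are then node-disjoint. Permit each origin only the links of its main routes and bypasses. There are at most $12K$ origins, and no further routes arise.

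The upper link of an equation with $\nu$ unknowns is congestible, with cost $s/\nu$ at flow $s$. A bypass has constant cost equal to the number of links in the corresponding main route. All other links cost $1$. The demand is $1+\delta$ for $\bar X_0$ and $2$ for every other unknown.

Let $z$ solve (14) with $\bar X_0=\delta$. For small $\delta$, sending $1+z_i$ along the main route of unknown $i$, and the rest along its bypass, gives a UE. It is unique, since equilibrium costs fix the flows on upper links. Comparing $\delta=0$ with a small $\delta>0$ gives a ratio $\|q-q'\|/\|d-d'\|\ge K^{nK}$.

If $k\ge2^{12}$, choose $k/64<K\le k/32$ and $n=\lfloor(\alpha-2)/(20K)\rfloor\ge1$. Then $K\ge\sqrt k$ and $nK\ge\alpha/41$, so the ratio is at least $k^{\alpha/82}$. If $k<2^{12}$ and $\alpha\ge14$, use Section 2 with $n=\lfloor(\alpha-5)/9\rfloor\ge\alpha/22$. The ratio is then at least $2^n\ge k^{\alpha/264}$.

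Finally, add $\epsilon s$ to every cost. As $\epsilon\downarrow0$, limit points of UE route flows are UE route flows of the original instance. By compactness and uniqueness, for small $\epsilon$ all choices of UE route flows retain at least half the ratio.

(b) Start from either construction before the addition of $\epsilon s$. In the network of Section 2, permit each origin only the links of its shortest routes. Pairs with a common origin occupy disjoint stages, so only those routes remain. In both networks, the demand and the flows on congestible links now determine the route flow.

The perturbation changes the link flow by a vector $\xi$ that vanishes on congestible links. It has net inflow $-\delta$ at the origin of the perturbed pair, $+\delta$ at its destination, and zero elsewhere.

Add an origin $o^*$ with a link and an OD pair to every old node. Permit it the new links and all noncongestible old links. Give it a route flow that is positive on all its routes, thereby defining its demands. In the perturbed instance, change its link flow by $-\xi$ and adjust two of its demands by $\pm\delta$ to preserve conservation. For small $\delta$, its link flows and demands remain positive. Since the network is acyclic, they come from a route flow.

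The two instances now have the same total link flow $x$, and $\|d-d'\|=3\delta$. Replace the cost of each link $a=(i,j)$ by

$$f_a(s)=\Pi_j-\Pi_i+s-x_a,$$

where $\Pi$ increases fast enough along a topological order to make all costs positive. At $x$, all routes of an OD pair have equal cost. Hence $x$ is the unique UE link flow for both demands.

Because $o^*$ cannot use the formerly congestible links, the route flows of the old origins are forced as before. We have added one origin, at most tripled the number of links, and lost at most a factor $3$ in the ratio. Starting with at most $\lfloor\alpha/3\rfloor$ links and $\min(k-1,\lfloor\alpha/3\rfloor)$ origins proves (b), after adjusting $\beta$ and $\alpha_0$.

(c) Join $n=\alpha/2$ pairs of parallel links in series, with costs $s$ and $1+\epsilon s$ in each pair. At demand $1$, each pair carries $(1,0)$. At demand $1+\delta$, its flows tend to $(1,\delta)$ as $\epsilon\downarrow0$. By the product formula in the proof of Theorem 7, the flow on the original route tends to $(1+\delta)^{1-n}$. In the limit, $\|x-x'\|=n\delta$ and

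$$\|q-q'\|=\delta+2\big(1-(1+\delta)^{1-n}\big)=(2n-1)\delta+O(\delta^2).$$

Letting $\delta\downarrow0$ proves the second assertion, and then letting $n\to\infty$ proves the first. □

Theorem 7 depends on the choice of entropy. It fails for other objectives admitted by Lu & Nie (2010, Theorem 5), even separable ones.

**Proposition 11.** *Let $\alpha=8K$, with $K\ge2$ a power of two. There are a network with $\alpha$ links, one OD pair and no prohibitions, and an objective $F(q)=-\sum_p\omega_pq_p^2$ with all $\omega_p>0$, having the following property. For some demand $d$ and two UE link flows $x\ne x'$ of strictly increasing affine separable costs, the maximizers of $F$ over $H(d,x)$ and $H(d,x')$ are at distance at least $K^K\|x-x'\|/(2\alpha)$.*

*Proof.* Use only the road of (14) with $n=1$, and let the OD pair join its ends. For each unknown $i\ne\bar X_0$, let route $p_i$ take the upper link exactly at the equations containing $i$. Let $p_*$ take only lower links, and let $S$ be the set of these routes. The columns of (14) other than that of $\bar X_0$ are independent. So a flow on $S$ is determined by its demand and link flow.

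Let $z$ solve (14) with $\bar X_0=\delta>0$ small. Let $q$ equal $1$ on $S$, and put $q'_{p_i}=1+z_i$ and $q'_{p_*}=1-\sum_{i\ne\bar X_0}z_i$. Both flows vanish off $S$ and have the same demand $d$. Their link flows satisfy $0<\|x-x'\|\le\alpha\delta$, whereas $\|q-q'\|\ge K^K\delta$. These link flows are equilibria for the costs $M+s-x_a$ and $M+s-x'_a$, with $M$ large.

Take $\omega_p=\epsilon$ on $S$ and $\omega_p=1$ elsewhere. As $\epsilon\downarrow0$, the flows of the two maximizers off $S$ tend to zero. The maximizers therefore tend to $q$ and $q'$. □

## 4 Discussion

In the example of Section 2, every selection amplifies a demand change by at least $2^n$, and Theorem 8 limits the amplification of the MEUE route flow to $2^{O(n)}$. More generally, consider all networks satisfying the standing assumption with at most $\alpha$ links and $k$ origins, and all strictly increasing separable costs. By Theorems 8 and 10, the worst-case Lipschitz constant of the MEUE route flow with respect to demand is

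$$\Theta(\alpha)\quad\text{for }k=1,\qquad k^{\Theta(\alpha)}\quad\text{for }2\le k\le\alpha .$$

For $k\ge2$, no other selection improves the order of the exponent. Proposition 11 gives a further reason to prefer entropy: on a network where its constant with respect to link flows is at most $2$, a weighted least squares selection can have constant $\alpha^{\Omega(\alpha)}$. These are worst-case statements and do not estimate the sensitivity of a typical road network.

Some questions are not settled here. The numerical constants in the upper and lower exponents differ. Without link prohibitions we prove the lower bound $2^{\Omega(\alpha)}$, which matches the upper bound only for bounded $k$. Sharpness of the order in (11) is proved for $k\ge3$, but not for $k=2$. Finally, our linear bound for one origin assumes strictly increasing costs; for costs with flat pieces we prove only (13).
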